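# A sharp logarithmic gap between sign correlation and rank distance correlation in screening continuous features

Claude

*Autonomous unpublished manuscript*

He, Hao, Xu, He and Liu (2021) screen predictors by the Bergsma–Dassios sign correlation $\tau_b^*$. We ask which kernel utilities keep its guarantee and which improve on it. For variables with continuous distribution functions we obtain three results. First, $\tau_b^*\le CR\log(1/R)$, where $R$ is the Blum–Kiefer–Rosenblatt coefficient, a multiple of the squared distance correlation of the ranks. The logarithm is sharp, even with the square of Kendall's $\tau$ in place of $\tau_b^*$. Second, for kernel utilities with monotone weights of restricted growth on the cosine frequencies, we find the worst-case ratio of $\tau_b^*$ to the utility up to constants. Such a utility dominates $\tau_b^*$ exactly when its reciprocal weights have bounded antidiagonal sums, and it is then strictly stronger. Third, suppose that each inactive predictor is independent of the response, $p\to\infty$ and $\delta=(\log p)/n\to0$. The signal $\tau_b^*$ that guarantees correct ranking then has order $\delta$ for sign correlation screening, and exact order $\delta\log(1/\delta)$ for rank distance correlation screening.

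**Keywords and phrases:** Bergsma–Dassios sign correlation, Distance correlation, Feature screening, Minimum model size, Riesz product, Dilworth's theorem.

## 1. INTRODUCTION

When the number $p$ of predictors far exceeds the sample size $n$, an analysis commonly begins by ranking the predictors with a marginal utility. Fan and Lv (2008) introduced sure independence screening (SIS) with Pearson's correlation. Li, Peng, Zhang and Zhu (2012) used Kendall's $\tau$ (RRCS), and Li, Zhong and Zhu (2012) used distance correlation (DC-SIS). Balasubramanian, Sriperumbudur and Lebanon (2013) used the Hilbert–Schmidt independence criterion (HSIC). Zhou and Zhu (2018) modified the coefficient $R$ of Blum, Kiefer and Rosenblatt (1961). He et al. (2021) proposed $\tau_b^*$-SIS, and proved sure screening when the active predictors have sign correlation at least of order $n^{-\kappa}$, $\kappa<1/2$.

This guarantee might be improved by lowering the signal level or by changing the utility. The first route ends at order $(\log p)/n$, the rate found by Drton, Han and Shi (2020) in the related testing problem. Our subject is the second route.

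The nearest competitor of the sign covariance $\tau^*$ is $R$. The two statistics have the same null limit up to scale (Drton et al., 2020), and both are rate optimal against standard smooth local alternatives (Shi, Drton and Han, 2022). For continuous margins, $\tau^*\ge24R$ follows from an identity going back to Yanagimoto (1970). For arbitrary margins, Grünewald and Huang (2026) proved $\tau^*\ge2R$, and Bergsma and Dassios (2026) proved $\tau^*\ge8R/3$. All these results bound $\tau^*$ from below. Transferring a signal condition from $\tau_b^*$ to another utility requires the reverse inequality. We know of no published reverse inequality for all copulas, although Lipschitz continuity readily gives $\tau^*=O(R^{1/2})$.

We make three contributions, all for continuous margins. First, the sharp reverse inequality has order $R\log(1/R)$, so $\tau^*$ and $R$ are not equivalent. Second, we solve the same problem for the class of kernel utilities defined in Section 2.1, and identify those that improve on $\tau_b^*$. Third, we show that the gap affects screening. There are models in which RRCS and $\tau_b^*$-SIS rank the active predictor first, while DC-SIS must keep at least $\sqrt p$ predictors to retain it.

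Several tools come from discrepancy theory. The use of two-parameter Haar expansions goes back to Roth (1954), and that of Riesz products over rectangles of equal area to Halász (1981). Our examples resemble the gap between $L^2$ and uniform discrepancy (Davenport, 1956; Schmidt, 1972). The additional difficulty here is that the discrepancy is integrated against the measure that generates it. We handle this by combining a Calderón–Zygmund type stopping argument with Dilworth's theorem.

Section 2 states the results and Section 3 gives examples. The proofs are in the Appendices.

## 2. MAIN RESULTS

### 2.1 Preliminary: sign correlation and kernel utilities

Let $X$ and $Y$ have continuous distribution functions $F$ and $G$. Their copula is the law $\mu$ of $(U,V)=(F(X),G(Y))$. Let $\lambda$ be Lebesgue measure on $[0,1]^2$, write $|B|=\lambda(B)$, and denote the norms of $L^2(\lambda)$ and $L^2(\mu)$ by $\|\cdot\|$ and $\|\cdot\|_\mu$. Put
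$$\Delta(u,v)=\mu([0,u]\times[0,v])-uv,\qquad D=\|\Delta\|_\mu^2,\qquad R=\|\Delta\|^2 .$$
The function $\Delta$ is 1-Lipschitz in each variable. The squared distance correlation of $U$ and $V$ is $90R$.

For four independent copies of $(X,Y)$, Bergsma and Dassios (2014) define $\tau^*=\mathbb E\,a(X_1,\dots,X_4)\,a(Y_1,\dots,Y_4)$, where
$$a(z_1,\dots,z_4)=\operatorname{sign}(|z_1-z_2|+|z_3-z_4|-|z_1-z_3|-|z_2-z_4|).$$
For continuous margins $\tau^*=12D+24R$ (Drton et al., 2020; Bergsma and Dassios, 2026, Theorem 1). The normalized coefficient is therefore
$$\tau_b^*=\tfrac32\tau^*=18D+36R. \tag{1}$$
The usual copula formula for Kendall's $\tau$, followed by the Cauchy–Schwarz inequality, gives
$$\tau=4\int\Delta\,d\mu+4\int\Delta\,d\lambda,\qquad \tau_b^*\ge\tfrac34\tau^2. \tag{2}$$
This inequality appears in Bergsma and Dassios (2026).

Call a weight $w$ on $\{0,1,\dots\}^2$ *admissible* if $w(0,0)=1$ and, for some $b<2$ and all $j,l$,
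$$1\le \frac{w(j+1,l)}{w(j,l)}\le b,\qquad 1\le \frac{w(j,l+1)}{w(j,l)}\le b .$$
With $\theta_{km}=\mathbb E\{2\cos(\pi kU)\cos(\pi mV)\}$, define the kernel utility
$$Q_w=\sum_{k,m\ge1}\frac{w(\lfloor\log_2k\rfloor,\lfloor\log_2m\rfloor)}{\pi^4k^2m^2}\,\theta_{km}^2 . \tag{3}$$
The coefficients in (3) are summable because $b<2$. For a product weight, $Q_w$ is an HSIC of $(U,V)$ with bounded kernels.

Let $P_j$ be the orthogonal projection of $L^2[0,1]$ onto the span of $\{\sin(\pi ku):2^j\le k<2^{j+1}\}$. The sine coefficients of $\Delta$ are $\theta_{km}/(\pi^2km)$, so
$$Q_w=\|\Delta\|_w^2,\qquad\text{where }\ \|g\|_w^2=\sum_{j,l}w(j,l)\|(P_j\otimes P_l)g\|^2 .$$
Thus $Q_w\ge R$, with equality for $w\equiv1$.

The comparison with $\tau_b^*$ is governed by
$$\sigma_r=\sum_{j+l=r}\frac1{w(j,l)},\qquad A_J=\max_{0\le r<J}\sigma_r,\qquad J(t)=\lceil\log_2(2/t)\rceil .$$
Note that $1\le A_J\le J$, with $A_J=J$ for $w\equiv1$. Throughout, $w$ is admissible. The letters $c$ and $C$ denote positive constants that depend at most on $b$ and may change between appearances.

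### 2.2 Comparison of the utilities

**Theorem 1** (Worst-Case Ratio)**.** *For every admissible $w$ and $0<t\le1$,*
$$cA_{J(t)}\le\sup\left\{\frac{\tau_b^*(\mu)}{Q_w(\mu)}:\ \mu\text{ a copula},\ \tau_b^*(\mu)\ge t\right\}\le CA_{J(t)} .$$
*The same holds with $\tau^2$ in place of $\tau_b^*$ in both places.*

**Corollary 1** (Rank Distance Correlation)**.** *Every copula $\mu\ne\lambda$ satisfies*
$$36R\le\tau_b^*\le CR\log(1/R).$$
*For $0<t\le1$,*
$$\frac{ct}{\log(2/t)}\le\inf\{R(\mu):\tau_b^*(\mu)\ge t\}\le\frac{Ct}{\log(2/t)} .$$
*For $t\le2^{-14}$, the last bound is achieved by a copula whose density is a trigonometric polynomial and which also has $\tau^2\ge t$.*

**Corollary 2** (Utilities That Improve on $\tau_b^*$)**.** *For admissible $w$, the ratio $\tau_b^*/Q_w$ is bounded over all copulas $\mu\neq\lambda$ if and only if $\sup_r\sigma_r<\infty$. In that case $Q_w/\tau_b^*$ is unbounded.*

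In particular, no admissible $Q_w$ is equivalent to $\tau_b^*$ up to constants.

### 2.3 Consequences for screening

Consider $n\ge4$ independent copies of $(Y,X_1,\dots,X_p)$, where $p\ge2$ and $\delta=(\log p)/n\le1$. Let $\mathcal D$ and $\mathcal I$ index the active and inactive predictors.

Divide the unit square into an $n\times n$ grid. The empirical copula $\hat\mu_k$ spreads mass $1/n$ uniformly over each cell given by the rank pair of an observation of $(X_k,Y)$. The procedure $Q_w$-SIS ranks predictors by $Q_w(\hat\mu_k)$, and we call it $R$-SIS when $w\equiv1$. The procedure $\tau_b^*$-SIS ranks by the normalized V-statistic of He et al. (2021). We use the following condition, which allows dependence among the predictors.

**(C)** All variables have continuous distribution functions, $\tau_b^*(X_k,Y)\ge t$ for $k\in\mathcal D$, and $X_k$ is independent of $Y$ for each $k\in\mathcal I$.

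**Theorem 2** (Ranking Consistency)**.** *Assume (C).*

*(i) If $t\ge C\delta$, then with probability at least $1-C/p$, $\tau_b^*$-SIS ranks every active predictor above every inactive one.*

*(ii) If $t\ge CA_{J(\delta)}\delta$, the same holds for $Q_w$-SIS.*

Part (i) is our benchmark. It follows the argument of Drton et al. (2020, Theorem 4.3) once their variance condition has been verified.

For lower bounds we use the model $M(\mu)$. In it, $(X_1,Y)$ has law $\mu\ne\lambda$, and $X_2,\dots,X_p$ are uniform on $[0,1]$, independent of each other and of $(X_1,Y)$. The minimum model size $S$ is the number of predictors whose score is at least that of $X_1$.

**Theorem 3** (Minimum Model Size)**.** *In $M(\mu)$, fix $\mu$ and let $p\to\infty$ with $n\ge\log p$. Put $T=\tau_b^*(\mu)$ for $\tau_b^*$-SIS and $T=Q_w(\mu)$ for $Q_w$-SIS.*

*(i) If $T\ge C\delta$, then $P(S=1)\to1$.*

*(ii) If $T\le c\delta$, then $P(S\ge\sqrt p)\to1$.*

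*For $\tau_b^*$-SIS and $R$-SIS, $\mu$ may vary with $p$. Part (ii), with $T=R(\mu)$ and varying $\mu$, also holds for DC-SIS applied to the raw data.*

For a fixed copula, each of the rank procedures therefore needs of order $(\log p)/T$ observations. Theorem 1 thus gives the worst-case ratio of their sample sizes. If $\sup_r\sigma_r<\infty$, then in these models $Q_w$-SIS never loses more than a constant factor to $\tau_b^*$-SIS, and it gains arbitrarily large factors on suitable copulas. Otherwise its loss is unbounded.

**Corollary 3** (Failure of Distance Correlation)**.** *Let $p\to\infty$ and $\delta\to0$. There are copulas $\mu_p$ with smooth densities such that, for large $p$,*
$$\min\{\tau^2(\mu_p),\tau_b^*(\mu_p)\}\ge c\,\delta\log(1/\delta),$$
*and the following holds in $M(\mu_p)$ with probability tending to one. RRCS and $\tau_b^*$-SIS have $S=1$, whereas $R$-SIS and DC-SIS have $S\ge\sqrt p$.*

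Together with Theorem 2(ii), this shows that the critical level $t$ for $R$-SIS has exact order $\delta\log(1/\delta)$.

The level $\delta$ in Theorem 2(i) cannot be lowered in order by any method. Let $\nu$ have density $1+2\eta\cos(\pi u)\cos(\pi v)$ with $\eta^2=\delta/8$. Then $\tau_b^*(\nu)\ge36\eta^2/\pi^4$, and the Kullback–Leibler divergence of $\nu$ from $\lambda$ is at most $\eta^2$. If the active index in $M(\nu)$ is chosen uniformly at random, Fano's inequality bounds the probability of identifying it by $1/8+o(1)$.

## 3. EXAMPLES

**Example 1.** Let $w(j,l)=\{(j+1)(l+1)\}^\beta$ with $0\le\beta<1$. The kernel in each variable then has eigenvalues of order $k^{-2}\log^\beta(2k)$, and $\sigma_r$ has order $(r+1)^{1-2\beta}$. For $\beta<1/2$, the worst-case ratio in Theorem 1 has order $\log^{1-2\beta}(2/t)$. For $\beta\ge1/2$, it is bounded. In this family, the eigenvalues $k^{-2}\sqrt{\log 2k}$ are therefore the smallest that improve on $\tau_b^*$.

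**Example 2.** The copulas in Corollary 1 have densities
$$\prod_{i=1}^m\left[1+\cos\{2\pi(8^{i-1}u-8^{m-i}v)+\phi_i\}\right]$$
for suitable phases $\phi_i$. Each cosine contributes a wave of amplitude about $8^{-m}$ to $\Delta$. Under $\lambda$ the waves are orthogonal, so their sum has size $\sqrt m\,8^{-m}$. Under $\mu$ each cosine has mean $1/2$, so the sum has size $m8^{-m}$. Lemma 5 makes this precise.

**Example 3.** The bound $\tau^*\le CR\log(1/R)$ fails with ties. Let $X$ be uniform on $\{1,\dots,2N\}$ and let $Y$ be its parity. Formula (25) of Bergsma and Dassios (2026) gives $\tau^*\sim1/(12N)$. The Blum–Kiefer–Rosenblatt coefficient is only $1/(64N^2)$.

## APPENDIX A. SOME LEMMAS

The first lemma collects three published results.

**Lemma 1.** *(a) (Dilworth, 1950.) A finite partially ordered set whose largest antichain has $m$ elements can be partitioned into $m$ chains.*

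*(b) (Arcones and Giné, 1993, Proposition 2.3.) Let $U_n$ be a U-statistic with a bounded, completely degenerate kernel $f$ of order $m\le4$. Then $P\{|U_n|>C\|f\|_\infty(x/n)^{m/2}\}\le Ce^{-x}$ for $x>0$.*

*(c) (Kiefer, 1961.) The uniform distance between a bivariate distribution function and its empirical version is $O_P(n^{-1/2})$, uniformly over all laws.*

A dyadic rectangle $B$ has *shape* $s=(j,l)$ if its sides have lengths $2^{-j}$ and $2^{-l}$. We then write $w(B)=w(s)$. Shapes are ordered coordinatewise. Boundaries of rectangles are null for every copula and will be ignored.

**Lemma 2.** *An antichain of at most $J$ shapes satisfies $\sum 1/w(s)\le A_J$. Consequently $A_{mJ}\le mA_J$ for every positive integer $m$.*

*Proof.* List the antichain as $(j_i,l_i)$, $0\le i\le r$, with $j_i$ increasing. Then $l_i$ is decreasing, so $(j_i,l_i)\ge(i,r-i)$. By monotonicity of $w$, the sum is at most $\sigma_r$. For the second claim, split an antidiagonal with at most $mJ$ elements into $m$ sets of at most $J$ elements. ∎

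Let $E_j$ denote averaging over dyadic intervals of length $2^{-j}$. Put $d_j=E_{j+1}-E_j$ and $\Delta_s=(d_j\otimes d_l)\Delta$. On each rectangle of shape $s$, the function $\Delta_s$ is a multiple of the Haar function of that rectangle.

**Lemma 3.** $\sum_sw(s)\|\Delta_s\|^2\le CQ_w$.

*Proof.* Let $f$ lie in the range of $P_i$. If $j\ge i$, Poincaré's inequality gives
$$\|d_jf\|\le\|f-E_jf\|\le2^{-j}\|f'\|\le C2^{i-j}\|f\| .$$
If $j<i$, let $F$ be the antiderivative of $f$ with mean zero, so that $\|F\|\le2^{-i}\|f\|$. On every interval $I$ we have $\sup_IF^2\le|I|^{-1}\int_IF^2+2\int_I|Ff|$. Hence
$$\|d_jf\|^2\le\|E_{j+1}f\|^2\le2^{j+3}\left(2^{j+1}\|F\|^2+2\|F\|\|f\|\right)\le C2^{j-i}\|f\|^2 .$$
In both cases $d_jP_i$ has operator norm at most $C2^{-|i-j|/2}$. Taking tensor products and using admissibility,
$$\sqrt{w(j,l)}\,\|\Delta_{(j,l)}\|\le C\sum_{i,i'}(b/2)^{(|i-j|+|i'-l|)/2}\sqrt{w(i,i')}\,\|(P_i\otimes P_{i'})\Delta\| .$$
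Since $b<2$, Young's convolution inequality completes the proof. ∎

Call a dyadic rectangle $B$ *heavy* if $\mu(B)>50|B|$.

**Lemma 4.** $\sum_{B\text{ heavy}}w(B)|B|^3\le CQ_w$.

*Proof.* Let $F_N(x)=\sin^2(Nx/2)/\{N\sin^2(x/2)\}$ be the Fejér kernel, and put
$$\kappa_N(u,u')=\frac{F_N(\pi(u-u'))+F_N(\pi(u+u'))}2=1+2\sum_{1\le k<N}\Big(1-\frac kN\Big)\cos(\pi ku)\cos(\pi ku').$$
This kernel is nonnegative. When $|u-u'|\le1/N$, it is at least $2N/\pi^2>N/5$. Therefore
$$\psi(u,v)=\int\kappa_{2^j}(u,u')\,\kappa_{2^l}(v,v')\,d\mu(u',v')$$
exceeds $2$ on every heavy rectangle of shape $(j,l)$. Since the margins are uniform, Parseval's identity gives
$$\sum_{B\text{ heavy of shape }(j,l)}|B|\le\|\psi-1\|^2\le\sum_{k<2^j,\ m<2^l}\theta_{km}^2 .$$
Multiply by $w(j,l)4^{-j-l}$ and sum over shapes. With $i=\lfloor\log_2k\rfloor$ and $i'=\lfloor\log_2m\rfloor$, the coefficient of $\theta_{km}^2$ is
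$$\sum_{j>i,\ l>i'}w(j,l)4^{-j-l}\le w(i,i')4^{-i-i'}\le\frac{16\,w(i,i')}{k^2m^2}.$$
The claim follows from (3). ∎

The next lemma supplies the examples.

**Lemma 5.** *Let $(j_i,l_i)$, $1\le i\le m$, be shapes with $j_{i+1}\ge j_i+3$ and $l_{i+1}\le l_i-3$. Put $a_i=2^{-j_i-l_i}$, $w_i=w(j_i,l_i)$ and $\alpha=\sum_ia_i$. Some copula with a trigonometric polynomial density satisfies*
$$\tau\ge\alpha/80,\qquad Q_w\le C\sum_iw_ia_i^2 .$$
*In particular, by (2), both $\tau^2$ and $\tau_b^*$ are at least $2^{-14}\alpha^2$.*

*Proof.* Write $K_i=2^{j_i}$ and $L_i=2^{l_i}$. Take independent phases $\phi_i$, uniform on $[0,2\pi]$, and set
$$f_\phi(u,v)=\prod_{i=1}^m\left[1+\cos\{2\pi(K_iu-L_iv)+\phi_i\}\right]=\sum_{\epsilon\in\{-1,0,1\}^m}2^{-|\epsilon|}e^{\mathrm i\epsilon\cdot\phi}e^{2\pi\mathrm i(K_\epsilon u-L_\epsilon v)} .$$
Here $|\epsilon|=\sum|\epsilon_i|$, $K_\epsilon=\sum\epsilon_iK_i$ and $L_\epsilon=\sum\epsilon_iL_i$.

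Say that $\epsilon\ne0$ has *type* $(i,h)$ if its first and last nonzero entries are in positions $i$ and $i+h$. Consecutive frequencies differ by a factor of at least $8$, so for this type
$$\frac12\le\frac{|K_\epsilon|}{K_{i+h}}\le2,\qquad\frac12\le\frac{|L_\epsilon|}{L_i}\le2,\qquad\frac1{|K_\epsilon L_\epsilon|}\le4\cdot8^{-h}a_i. \tag{A.1}$$
In particular $K_\epsilon$ and $L_\epsilon$ are nonzero, so the nonnegative function $f_\phi$ is a copula density. Its function $\Delta$ is
$$\Delta=\sum_{\epsilon\ne0}2^{-|\epsilon|}e^{\mathrm i\epsilon\cdot\phi}g_\epsilon,\qquad g_\epsilon(u,v)=\frac{(e^{2\pi\mathrm iK_\epsilon u}-1)(e^{-2\pi\mathrm iL_\epsilon v}-1)}{4\pi^2K_\epsilon L_\epsilon}.$$

The two vectors of type $(i,0)$ have $K_\epsilon L_\epsilon=1/a_i$. Over a type $(i,h)$ with $h\ge1$,
$$\sum2^{-|\epsilon|}=2^{h-1},\qquad\sum4^{-|\epsilon|}=\tfrac14(3/2)^{h-1}. \tag{A.2}$$
It follows that
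$$\sup|\Delta|\le\frac\alpha{\pi^2}\Big(1+4\sum_{h\ge1}2^{h-1}8^{-h}\Big)\le\frac\alpha5 .$$
By (2), $\tau\le2\alpha$ for every $\phi$.

The characters $e^{\mathrm i\epsilon\cdot\phi}$ are orthonormal. Hence $\mathbb E_\phi\int\Delta\,d\lambda=0$, and (2) gives
$$\mathbb E_\phi\tau=\frac1{\pi^2}\sum_{\epsilon\ne0}\frac{4^{-|\epsilon|}}{K_\epsilon L_\epsilon}\ge\frac\alpha{\pi^2}\Big(\frac12-\sum_{h\ge1}(3/2)^{h-1}8^{-h}\Big)\ge\frac\alpha{40}.$$
Consequently $P_\phi(\tau\ge\alpha/80)\ge1/160$.

It remains to bound $Q_w$. For a nonzero integer $K$, the function $e^{2\pi\mathrm iKu}-1$ vanishes at $0$ and $1$. Its sine coefficients $c_k$ therefore satisfy $\sum|c_k|^2=2$ and $\sum k^2|c_k|^2=4K^2$. If $|K|\le2^{j+1}$, then
$$\sum_kb^{(\lfloor\log_2k\rfloor-j)_+}|c_k|^2\le\sum_k(1+4^{-j}k^2)|c_k|^2\le18 .$$
Apply this in both variables, and use (A.1) and $w(j_{i+h},l_i)\le w_iK_{i+h}/K_i$. For type $(i,h)$ we obtain
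$$\|g_\epsilon\|_w^2\le\frac{Cw(j_{i+h},l_i)}{K_{i+h}^2L_i^2}\le C8^{-h}w_ia_i^2 .$$
Orthonormality and (A.2) now give
$$\mathbb E_\phi Q_w=\sum_{\epsilon\ne0}4^{-|\epsilon|}\|g_\epsilon\|_w^2\le C\sum_iw_ia_i^2 .$$
By Markov's inequality, $Q_w$ exceeds $200$ times this bound with probability at most $1/200<1/160$. Some $\phi$ therefore meets both requirements. ∎

## APPENDIX B. PROOF OF THEOREM 1

### B.1 The upper bound

We prove that, for every copula and every $J\ge1$,
$$D\le CA_JQ_w+8\cdot4^{-J}. \tag{B.1}$$
Let $\Lambda=\{0,\dots,J-1\}^2$ and
$$H=\sum_{s\in\Lambda}\Delta_s=\{(E_J-E_0)\otimes(E_J-E_0)\}\Delta .$$
The difference $(E_J\otimes E_J)\Delta-H$ is a signed sum of three averages of $\Delta$, each depending on at most one variable. The margins are uniform, so each has the same norm under $\mu$ as under $\lambda$, which is at most $\sqrt R$. Also $|\Delta-(E_J\otimes E_J)\Delta|\le2^{1-J}$. Thus
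$$\sqrt D\le\|H\|_\mu+3\sqrt R+2^{1-J}. \tag{B.2}$$

Call a dyadic rectangle *bad* if it is contained in a heavy one, possibly itself, and *good* otherwise. The unit square is good. Let $G_s$ equal $\Delta_s$ on the good rectangles of shape $s$ and zero elsewhere. Put $H_g=\sum_{s\in\Lambda}G_s$ and $H_b=H-H_g$. Write $B_s(z)$ for the rectangle of shape $s$ containing $z$.

*Step 1: the bad rectangles.* Fix $z$. The shapes $s\in\Lambda$ for which $B_s(z)$ is bad form an upward closed subset of $\Lambda$. List its minimal elements as $s_1,\dots,s_m$, with first coordinates increasing. They form an antichain, and $m\le J$.

Each $B_{s_i}(z)$ is a maximal heavy rectangle. A maximal heavy rectangle $B$ lies in a dyadic rectangle of twice its area that is not heavy, so
$$\mu(B)\le100|B|. \tag{B.3}$$

For any $s$, the indices $i$ with $s\ge s_i$ are consecutive. The indicator of the upward closed set is therefore
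$$\sum_{i\le m}1\{s\ge s_i\}-\sum_{i<m}1\{s\ge s_i\vee s_{i+1}\}. \tag{B.4}$$
For $s'=(j,l)\in\Lambda$,
$$\sum_{s\in\Lambda,\ s\ge s'}\Delta_s(z)=[\{(E_J-E_j)\otimes(E_J-E_l)\}\Delta](z).$$
The right side is an average of increments $\Delta(u,v)-\Delta(u',v)-\Delta(u,v')+\Delta(u',v')$ with all four points in $B_{s'}(z)$. Each increment equals $\pm(\mu-\lambda)(B')$ for a rectangle $B'\subset B_{s'}(z)$. If $s'\ge s_i$, its absolute value is at most $100|B_{s_i}(z)|$ by (B.3).

Now (B.4), the Cauchy–Schwarz inequality and Lemma 2 give
$$H_b(z)^2\le\Big(200\sum_i|B_{s_i}(z)|\Big)^2\le200^2A_J\sum_iw(s_i)|B_{s_i}(z)|^2 .$$
Integrate against $\mu$, and apply (B.3) and Lemma 4:
$$\|H_b\|_\mu^2\le CA_J\sum_{B\text{ maximal heavy}}w(B)|B|^2\mu(B)\le CA_JQ_w. \tag{B.5}$$

*Step 2: the good rectangles along one chain.* We claim that, for every chain $\Gamma\subset\Lambda$ and all real numbers $c_s$,
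$$\Big\|\sum_{s\in\Gamma}c_sG_s\Big\|_\mu^2\le400\sum_{s\in\Gamma}c_s^2\|\Delta_s\|^2. \tag{B.6}$$
Extend $\Gamma$ to a path from $(0,0)$ to $(J,J)$ in which each step raises one coordinate by one. For each $z$, follow the nested rectangles $B_s(z)$ along this path. Stop at the first bad rectangle, or at shape $(J,J)$ if none is bad.

The stopping rectangles partition the square. Each stopping rectangle $B$ has a good predecessor, so $\mu(B)\le100|B|$. On $B$, only shapes of $\Gamma$ preceding that of $B$ contribute to $f=\sum_{s\in\Gamma} c_sG_s$. Hence $f$ is constant on each of the four quarters $B'$ obtained by halving both sides of $B$.

Since $\mu(B')\le\mu(B)\le400|B'|$, we have $\|f\|_\mu^2\le400\|f\|^2$. The $G_s$ are orthogonal under $\lambda$, being combinations of distinct Haar functions, and $\|G_s\|\le\|\Delta_s\|$. This proves (B.6).

*Step 3: covering by chains.* Replace each $s\in\Lambda$ by $n_s=\lceil J/w(s)\rceil$ mutually incomparable copies, keeping the order between different shapes. By Lemma 2, every antichain of the new ordered set has at most $JA_J+J\le2JA_J$ elements.

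Lemma 1(a) then provides chains $\Gamma_1,\dots,\Gamma_M\subset\Lambda$, with $M\le2JA_J$, such that each $s$ belongs to exactly $n_s$ of them. Thus $H_g=\sum_{i}\sum_{s\in\Gamma_i}G_s/n_s$. By the Cauchy–Schwarz inequality, (B.6) and Lemma 3,
$$\|H_g\|_\mu^2\le400M\sum_{s\in\Lambda}\frac{\|\Delta_s\|^2}{n_s}\le800A_J\sum_sw(s)\|\Delta_s\|^2\le CA_JQ_w .$$
Together with (B.2), (B.5) and $R\le Q_w$, this proves (B.1).

*Step 4: choice of $J$.* Suppose $\tau_b^*\ge t$. Apply (B.1) with $J=J(t)+4$, noting that $A_J\le5A_{J(t)}$ by Lemma 2. Then (1) gives
$$\tau_b^*\le CA_{J(t)}Q_w+t^2/4 .$$
The last term is at most $\tau_b^*/4$, which proves the upper bound. Its version for $\tau^2$ follows from (2), Lemma 2 and $J(3t/4)\le2J(t)$.

### B.2 The lower bound

Write $J=J(t)$. If $A_J\le32$, take $U=V$, for which $\tau=\tau_b^*=1$ and $Q_w\le C$.

Suppose $A_J>32$, so that $J>32$. By Lemma 2 there is $r<J/4$ with $\sigma_r\ge A_J/4>8$. In particular $r\ge8$. After exchanging the two coordinates if necessary, the terms with $j\le r/2$ contribute at least half of $\sigma_r$. The set
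$$\mathcal J=\{j\le r/2:\ w(j,r-j)\le r+1\}$$
then satisfies $\sum_{j\in\mathcal J}1/w(j,r-j)\ge\sigma_r/2-1\ge\sigma_r/4$.

We choose shapes whose areas are proportional to their reciprocal weights. Put
$$\rho(j,l)=2^{j+l}/w(j,l),\qquad N=2^r/(r+1).$$
Raising either coordinate by one multiplies $\rho$ by a factor in $[2/b,2]$. For $j\in\mathcal J$ we have $\rho(j,0)\le2^{r/2}<N\le\rho(j,r-j)$. The least integer $l(j)$ with $\rho(j,l(j))\ge N$ therefore satisfies
$$1\le l(j)\le r-j,\qquad N\le\rho(j,l(j))<2N. \tag{B.7}$$
If $j<j'$ belong to $\mathcal J$, then $l(j')\le l(j)$ and
$$2N>\rho(j',l(j'))\ge(2/b)^{j'-j}\,2^{l(j')-l(j)}N .$$
Fix an integer $d$, depending only on $b$, with $(2/b)^d\ge16$. Then $d\ge4$, and $j'-j\ge d$ implies $l(j)-l(j')\ge3$.

Split $\mathcal J$ into residue classes modulo $d$. Let $j_1<\dots<j_m$ be the class with the largest sum of $1/w(j,r-j)$. Lemma 5 applies to the shapes $(j_i,l(j_i))$. By (B.7) and monotonicity of $w$,
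$$W:=\sum_i\frac1{w_i}\ge\frac{\sigma_r}{4d},\qquad\frac1{2Nw_i}\le a_i\le\frac1{Nw_i}.$$
Thus $\alpha\ge W/(2N)$ and $\sum_iw_ia_i^2\le W/N^2$. The resulting copula satisfies
$$\min(\tau^2,\tau_b^*)/Q_w\ge cW\ge cA_J .$$
Finally $\alpha\ge2^{-r}$, so $\min(\tau^2,\tau_b^*)\ge2^{-14-2r}\ge2^{2-J}\ge t$. ∎

### B.3 Proof of Corollaries 1 and 2

For $w\equiv1$, Theorem 1 gives $\tau_b^*\le CR\log(2/t)$ whenever $\tau_b^*\ge t$. This is the lower bound on the infimum in Corollary 1. By (1) we may take $t=36R$, which gives the first display of that corollary.

For the upper bound on the infimum, use $U=V$ if $t>2^{-14}$. Otherwise apply Lemma 5 to the shapes $(3i-3,3m-3i)$, $1\le i\le m$. Then $\alpha=\alpha_m=m8^{1-m}$ and $R\le C\alpha_m^2/m$. Choose the largest $m$ with $\alpha_m^2\ge2^{14}t$, so that $\tau^2\ge t$ and $\tau_b^*\ge t$. Since $\alpha_m\le8\alpha_{m+1}$, we have $\alpha_m^2\le2^{20}t$. This forces $m\ge c\log(2/t)$, and hence $R\le Ct/\log(2/t)$.

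Letting $t\to0$ in Theorem 1 gives the criterion in Corollary 2. If the criterion holds, then $w(r,r)\ge(r+1)/\sigma_r\to\infty$. The copula with density $1+\cos(2^r\pi u)\cos(2^r\pi v)$ has $D\le2R$ and $Q_w=w(r,r)R$. By (1), its ratio $Q_w/\tau_b^*$ is at least $w(r,r)/72$. ∎

## APPENDIX C. PROOF OF THEOREM 2

There are almost surely no ties, so the normalization in $\tau_b^*$-SIS is the same for all predictors. The procedure thus ranks by the V-statistic for $\tau^*$. Four draws with replacement from the sample are distinct with probability at least $1-6/n$. Hence the V-statistic, the U-statistic and $\tau^*(\hat\mu)$ differ by at most $12/n$. Write $\hat\tau^*$ for any of them.

We first show that, for $x\ge1$,
$$P\{|\hat\tau^*-\tau^*|>\tau^*/4+Cx/n\}\le Ce^{-x}. \tag{C.1}$$
It suffices to treat the U-statistic with $x\le n$. Let $h$ be its symmetric kernel, so that $|h|\le1$, and let $Z_1,\dots,Z_4$ be independent with law $\mu$. Put $g(z)=\mathbb Eh(z,Z_2,Z_3,Z_4)-\tau^*$ and $v=\mathbb Eg(Z_1)^2\le1$.

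The probability measure $(1-g/4)\,d\mu$ has continuous margins, so its sign covariance is nonnegative by (1). Expanding, and using $\mathbb E|g(Z_1)|\le\sqrt v$,
$$0\le\mathbb E\Big[h(Z_1,\dots,Z_4)\prod_{i=1}^4\{1-g(Z_i)/4\}\Big]\le\tau^*-v+\Big(\frac6{16}+\frac4{64}+\frac1{256}\Big)v .$$
Therefore $v\le2\tau^*$.

By Bernstein's inequality, the linear term of the Hoeffding decomposition is at most $C(\sqrt{\tau^*x/n}+x/n)$ in absolute value, with probability at least $1-2e^{-x}$. This bound is at most $\tau^*/4+Cx/n$. Lemma 1(b) bounds the three degenerate terms by $Cx/n$ with probability at least $1-Ce^{-x}$. This proves (C.1).

We next show that, under independence and for $x\ge1$,
$$P\{Q_w(\hat\mu)>Cx/n\}\le e^{-x}. \tag{C.2}$$
By (3), $Q_w(\mu)=\|\int\Phi\,d\mu\|_{\ell^2}^2$, where $\Phi$ is a vector of weighted cosine products with $\sup\|\Phi\|_{\ell^2}\le C$. Let $\Phi_{ij}$ be the average of $\Phi$ over grid cell $(i,j)$. Then
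$$Q_w(\hat\mu)^{1/2}=\Big\|n^{-1}\sum_i\Phi_{i,\xi(i)}\Big\|_{\ell^2}$$
for a uniform random permutation $\xi$. The array $(\Phi_{ij})$ has zero row and column sums, so
$$\mathbb EQ_w(\hat\mu)=\frac1{n^2(n-1)}\sum_{i,j}\|\Phi_{ij}\|_{\ell^2}^2\le\frac Cn .$$
A transposition changes $Q_w(\hat\mu)^{1/2}$ by at most $C/n$. Revealing $\xi$ one value at a time and applying Azuma's inequality, as in Maurey (1979), gives (C.2).

Take $x=2\log p$. With probability at least $1-C/p$, the bound in (C.1) holds for all predictors and the bound in (C.2) holds for all inactive ones. On this event, inactive predictors have $\hat\tau^*\le C\delta$, and active ones have $\hat\tau^*\ge t/2-C\delta$. This proves (i).

Under the hypothesis of (ii), the same event gives $\tau_b^*(\hat\mu_k)\ge t/2\ge\delta$ for $k\in\mathcal D$. Theorem 1, applied at level $\delta$ to the copula $\hat\mu_k$, yields
$$Q_w(\hat\mu_k)\ge ct/A_{J(\delta)} .$$
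This exceeds every inactive score once the constant in (ii) is large enough. ∎

## APPENDIX D. PROOF OF THEOREM 3

For a sample from a copula $\mu$, let $\hat\Delta$ be the function $\Delta$ of the empirical copula. Let $\tilde\Delta$ be the empirical joint distribution function minus the product of its margins. Let $e_n$ be the uniform distance in Lemma 1(c).

The $i$th order statistic of either margin is within $e_n$ of $i/n$. Lipschitz continuity therefore gives $\sup|\hat\Delta-\Delta|\le3e_n+2/n$, and clearly $\sup|\tilde\Delta-\Delta|\le3e_n$. Since $n\delta\to\infty$, uniformly in $\mu$,
$$\|\hat\Delta\|=\sqrt R+o_P(\sqrt\delta),\qquad\|\tilde\Delta\|=\sqrt R+o_P(\sqrt\delta). \tag{D.1}$$
For fixed $\mu$, each $\theta_{km}(\hat\mu)$ converges in probability to $\theta_{km}(\mu)$. These numbers are bounded and the coefficients in (3) are summable, so $Q_w(\hat\mu)\to Q_w(\mu)>0$ in probability.

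Let $\hat T_k$ be the score of $X_k$, taken to be $\frac32\hat\tau^*$ for $\tau_b^*$-SIS. In all the stated cases for the rank procedures,
$$T/2-o_P(\delta)\le\hat T_1\le2T+o_P(\delta). \tag{D.2}$$
For $R$-SIS this follows from (D.1). For $\tau_b^*$-SIS it follows from (C.1) with $x=\sqrt{\log p}$. For general $w$ and fixed $\mu$, we have $T/2\le\hat T_1\le2T$ with probability tending to one.

By Appendix C, all inactive scores are at most $C\delta$ with probability tending to one. With (D.2), this proves (i).

For (ii), we show that many inactive scores have order $\delta$. Use the copula $\nu$ from Section 2.3, for which $\eta^2=\delta/8$ and $\sqrt{R(\nu)}=\eta/\pi^2$. By (D.1), the event
$$\mathcal E=\{\|\hat\Delta\|\ge\eta/20\}$$
has probability tending to one under $\nu$. The response sample $\mathbf y$ has the same law under $\nu$ and $\lambda$. Hence $P_\nu(\mathcal E\mid\mathbf y)\ge1/2$ with probability tending to one.

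Given $\mathbf y$, the likelihood ratio of $\nu$ to $\lambda$ has second moment
$$\prod_{i=1}^n\{1+2\eta^2\cos^2(\pi y_i)\}\le e^{2n\eta^2}=p^{1/4}.$$
For such $\mathbf y$, the Cauchy–Schwarz inequality gives $P_\lambda(\mathcal E\mid\mathbf y)\ge p^{-1/4}/4$. The inactive columns are independent given $\mathbf y$. By Chebyshev's inequality, at least $\sqrt p$ of them satisfy $\mathcal E$, with probability tending to one.

These predictors have $R(\hat\mu_k)\ge\delta/3200$. Since $Q_w\ge R$, $\tau_b^*\ge36R$ and $1/n=o(\delta)$, they have $\hat T_k\ge\delta/3200$ for large $p$. By (D.2) they outrank $X_1$ when $T\le c\delta$ and $c$ is small.

On raw data, DC-SIS ranks by $\|\tilde\Delta_k\|^2/\|\tilde\Delta_{kk}\|$, where the two functions are computed from $(X_k,Y)$ and $(X_k,X_k)$. The denominator is always at most $1/4$, and for $k=1$ it tends to $90^{-1/2}$ in probability. The preceding argument therefore applies with $\tilde\Delta$ in place of $\hat\Delta$ and a smaller $c$. ∎

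*Proof of Corollary 3.* Take the copula of Corollary 1 with $t=c_1\delta\log(1/\delta)$. For small $\delta$ it has $R\le Cc_1\delta$. If $c_1$ is small enough, Theorem 3(ii) applies to $R$-SIS and DC-SIS. Since $t/\delta\to\infty$, Theorem 2(i) applies to $\tau_b^*$-SIS. Finally, Hoeffding's inequality for U-statistics and a union bound give $\max_k|\hat\tau_k-\tau_k|=O_P(\sqrt\delta)$ for the Kendall coefficients. As $|\tau_1|\ge\sqrt t$ and $\tau_k=0$ for $k\ge2$, RRCS also ranks $X_1$ first with probability tending to one. ∎
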